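# CRITICAL GRAPHS, MATCHINGS AND LONG POLYGONS, OR THE FIXED-PARAMETER TRACTABILITY OF WEIGHTED $P_k$-MATCHING

Claude

*Autonomous unpublished manuscript*

A *perfect $P_k$-matching* covers the $n$ nodes of a graph by disjoint doubled edges and cycles of more than $k$ edges. Cornuéjols and Pulleyblank introduced these relaxations of a Hamilton cycle and showed how to find one in time $n^{O(k)}$. Pap solved the weighted problem for each fixed $k$. Here $k$ is removed from the exponent of $n$. The results are as follows.

1. For arbitrary integer costs, a cheapest perfect $P_k$-matching can be found deterministically with $2^{O(k^3\log k)}n^{O(1)}$ arithmetic operations. The same bound holds for finding a maximum weight $P_k$-matching and for recognizing $P_k$-critical graphs.
2. For integer costs of absolute value at most $\beta$, a randomized algorithm with bounded error solves these problems in time $2^k(n\beta)^{O(1)}$.
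3. Unless $\mathsf{FPT}=\mathsf{W}[1]$, no deterministic algorithm finds a cheapest perfect $P_k$-matching in time $2^{k/s(k)}n^{O(1)}$ with $s$ computable, nondecreasing and unbounded, even for costs 0 and 1.

## 1. Introduction

Suppose that a hard problem has a hierarchy of relaxations, each solvable in polynomial time. The hierarchy is *fixed-parameter tractable* if its $k$-th level can be solved in time $f(k)n^{O(1)}$, where the exponent of $n$ does not depend on $k$.

Cornuéjols and Pulleyblank [4] defined a hierarchy $P_k$ of polynomially solvable relaxations of the Hamilton cycle problem. We consider two questions about it.

1. Is it fixed-parameter tractable?
2. Is this still true when the edges have arbitrary costs, as in the travelling salesman problem?

We answer both in the affirmative. This section fixes the notation and recalls two tools.

Graphs $G=(V,E)$ are simple, and $n=|V|$. For $S\subseteq V$, the sets $\gamma(S)$ and $\delta(S)$ consist of the edges with two ends and with one end in $S$, respectively. Edges, matchings, paths and cycles are identified with their incidence vectors. For $x\in\mathbf R^E$ and $F\subseteq E$ we write $x(F)=\sum_{e\in F}x_e$. Given costs $c\in\mathbf Z^E$, we write $c(x)=\sum_e c_ex_e$.

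A *$v$-matching* is a matching that covers exactly the nodes other than $v$. A graph is *hypomatchable* if it has a $v$-matching for every node $v$.

**Theorem 1.1.** (Edmonds [5]) *A vector $p\ge0$ is a convex combination of matchings if and only if $p(\delta(v))\le1$ for all $v\in V$ and $p(\gamma(W))\le(|W|-1)/2$ for all odd $W\subseteq V$. A cheapest perfect matching can be found in strongly polynomial time.*

**Corollary 1.2.** *Let $n$ be odd and let $p$ satisfy these inequalities. Put $d(v)=1-p(\delta(v))$ and assume $\sum_v d(v)=1$. Then there are $v$-matchings $J_v$, one for each $v$ with $d(v)>0$, such that $\sum_v d(v)c(J_v)\le c(p)$.*

**Proof.** Write $p$ as a convex combination of matchings. Since $p(E)=(n-1)/2$, each of them misses exactly one node. Those missing $v$ have total coefficient $d(v)$. Let $J_v$ be the cheapest of them. □

The second tool is needed only for the randomized algorithm. It is the odd sieving theorem for a uniform matroid, represented by a Vandermonde matrix.

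**Theorem 1.3.** (Eiben, Koana, Wahlström [6, Theorem 1.4]) *Let a polynomial of degree $d$ in $r$ variables be given by an evaluation procedure over a finite field $\mathbf F$ of characteristic two, with $|\mathbf F|\ge r$. A randomized algorithm tests whether some monomial has at least $k$ odd exponents, in time $2^k$ times a polynomial in $d$, $r$, $\log|\mathbf F|$ and the evaluation time. It gives no false positives, and it gives a false negative with probability at most $(k+d)/|\mathbf F|$.*

## 2. The weighted $P_k$-matching problem

A *2-matching* is a vector $x\in\{0,1,2\}^E$ with $x(\delta(v))\le2$ for all $v$. It is *perfect* if equality always holds. Its *polygons* are the cycles formed by edges of value 1, and it is a *$P_k$-matching* if every polygon has more than $k$ edges. A graph is *$P_k$-critical* if it has no perfect $P_k$-matching but acquires one upon the deletion of any node.

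An even polygon is the average of two doubled matchings. Replacing it by the cheaper one proves the following.

**Lemma 2.1.** *The even polygons of a perfect 2-matching can be eliminated without changing its odd polygons or increasing its cost.*

Consequently an even $k$ may be replaced by $k-1$. **In all proofs $k$ is odd.**

We recall what was known. The weighted problem for $k=3$ was solved in [3]. For general $k$ there are two results.

**Theorem 2.2.** (Cornuéjols, Pulleyblank [4]) *A $P_k$-matching maximizing $x(E)$ can be found in time $n^{O(k)}$.*

Their algorithm makes $O(n^2)$ tests of $P_k$-criticality. Each test enumerates the paths of length $k$ and takes time of order $n^{k+4}$. They left the weighted problem open for $5\le k<n$.

**Theorem 2.3.** (Pap [9]) *For each fixed $k$, a cheapest perfect $P_k$-matching can be found in strongly polynomial time.*

To our knowledge no bound of the form $f(k)n^{O(1)}$ was known, even without costs. Our main result provides one.

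**Theorem 2.4.** *Given $G$, $c\in\mathbf Z^E$ and $k\ge1$, one can find a cheapest perfect $P_k$-matching, or determine that there is none,*

(a) *deterministically, with $2^{O(k^3\log k)}n^{O(1)}$ arithmetic operations and comparisons on numbers whose size is polynomial in that of the input;*

(b) *with probability at least $2/3$, in time $2^k(n\beta)^{O(1)}$, where $\beta=\max(1,\max_e|c_e|)$.*

**Corollary 2.5.** *The same bounds hold for finding a maximum weight $P_k$-matching, not necessarily perfect, under integer weights. With $\beta=1$ they hold for recognizing $P_k$-critical graphs.*

**Proof.** Criticality is decided by $n+1$ applications of the theorem. For the first assertion, take two copies of $G$ and join corresponding nodes by edges of weight zero. A perfect $P_k$-matching of this graph restricts to a $P_k$-matching of each copy.

Conversely, some optimal $P_k$-matching of $G$ has all degrees 0 or 2, because a path of edges of value 1 is the average of two doubled matchings. Two copies of it, together with doubled joining edges, form a perfect $P_k$-matching. Hence a perfect $P_k$-matching of maximum weight restricts to an optimum in each copy. □

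Section 4 reduces Theorem 2.4 to finding, in a hypomatchable graph, a cheapest solution with exactly one polygon. This is a weighted form of the reduction in [4], based on the primal-dual method of [5]. The passage from the unweighted to the weighted problem was first made by Pap [9]; we prove the form that we need.

The main new steps are Theorem 3.3 and Lemma 5.2. The former shows that, once ties are broken, the cheapest solution with one polygon either comes from two ordinary matching computations or lies within distance $k^3$ of a doubled cheapest matching. The latter allows this neighbourhood to be searched deterministically.

The search uses the representative families of Monien [8]; see [7] for their use in finding long cycles. The cancellation of cycles in determinants of characteristic two comes from Björklund [2], Wahlström [10] and [6]. Given Section 4, part (b) is a short application of [6]. Section 6 contains the lower bound.

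## 3. Properties of weighted hypomatchable graphs

A *unicycle* is a perfect 2-matching $C+2N$, where $C$ is an odd polygon and $N$ is a matching. It is *long* if $|C|>k$.

Let $f=uv$ be an edge, $J$ a $u$-matching and $J'$ a $v$-matching. Then $J\triangle J'$ consists of an even $u$–$v$ path and some even cycles. So $J+J'+f$ is a perfect 2-matching with exactly one odd polygon, and this polygon contains $f$. Lemma 2.1 turns it into a unicycle with the same odd polygon and no greater cost.

Now let $x$ be a perfect 2-matching without even polygons, and let $N$ be its set of doubled edges. Let $v$ lie on a polygon and let $J$ be a $v$-matching. We call the path components of $N\triangle J$ the *ears* of $(x,J)$. Their ends are exactly the polygon nodes other than $v$. Each ear begins and ends with an edge of $J$, and its inner nodes lie on no polygon.

**Theorem 3.1.** *Let $G$ be hypomatchable. Assume that, for every node $v$, some cheapest perfect $P_k$-matching of $G-v$ has no polygon. If $G$ has a perfect $P_k$-matching, then some cheapest one is a unicycle.*

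**Proof.** Take a cheapest one, $x$, with as few polygons as possible. Its polygons $C_1,\dots,C_t$ are odd, and $t\ge1$ since $n$ is odd. Suppose $t>1$. Let $N$ be the set of doubled edges of $x$. Choose a node $v$ on $C_1$ and a $v$-matching $J$ such that $2J$ is optimal for $G-v$.

Call an ear of $(x,J)$ *internal* if its ends lie on the same polygon, and *crossing* otherwise. Let $U_i$ be the node set of $C_i$ together with its internal ears. Let $x^i$ and $J^i$ be the restrictions of $x$ and $J$ to $\gamma(U_i)$. Let $X_i$ be the set of nodes of $C_i$ that are not ends of internal ears. Then $s_i=|X_i|$ is odd and $J^i$ covers exactly $U_i-X_i$. In particular $X_2\ne\emptyset$, so a crossing ear exists.

In $G[U_i]$ consider
$$p=\frac1{s_i}\Big(\frac{s_i-1}2\,x^i+J^i\Big).$$
Its degree is $1-1/s_i$ on $X_i$ and 1 elsewhere. Let $W\subseteq U_i$ be odd. If $x^i(\delta(W))>0$, then $x^i(\gamma(W))\le|W|-1$, and so $p(\gamma(W))\le(|W|-1)/2$. Otherwise $W$ contains $V(C_i)$, and hence $X_i$. Then $x^i(\gamma(W))=|W|$ and $J^i(\gamma(W))\le(|W|-s_i)/2$, which gives the same inequality. By Corollary 1.2 there are $z$-matchings $J_z$ of $G[U_i]$, for $z\in X_i$, with
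$$\sum_{z\in X_i}\big(2c(J_z)-c(x^i)\big)\le 2c(J^i)-c(x^i).\tag{3.1}$$

For a crossing ear $Q$ with ends $z\in X_i$ and $z'\in X_j$, obtain $y^Q$ from $x$ by replacing $x^i$, $x^j$ and $2(N\cap Q)$ with $2J_z$, $2J_{z'}$ and $2(J\cap Q)$. This is a perfect $P_k$-matching of $G$ with $t-2$ polygons.

Obtain $y$ from $x$ by replacing $x^1$ with $2J_v$, and replacing $2N$ with $2J$ on the nodes that lie on no polygon and no ear. This is a perfect $P_k$-matching of $G-v$. Summing (3.1) over $i$ gives
$$\sum_Q\big(c(y^Q)-c(x)\big)+\big(c(y)-c(x)\big)\le 2c(J)-c(x).$$
Since $c(y)\ge2c(J)$, some $y^Q$ costs no more than $x$. This contradicts the choice of $x$. □

Call $c$ *generic* if distinct vectors of $\{0,1,2\}^E$ have distinct costs. Replacing the cost $c_i$ of the $i$-th edge by $3^{|E|}c_i+3^{i-1}$ makes the costs generic and preserves all strict comparisons between such vectors.

For the rest of this section $G$ is hypomatchable and $c$ is generic. Let $M_v$ be the cheapest $v$-matching. For an edge $f=uv$ put
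$$\xi^f=M_u+M_v+f.$$
The set $M_u\triangle M_v$ contains no cycle, since switching on it would improve one of the two matchings. Thus $\xi^f$ is a unicycle.

**Lemma 3.2.** *Let $x=C+2N$ be a unicycle, $v$ a node of $C$, and $J$ a $v$-matching. Let $Q$ be an ear of $(x,J)$ with at least three edges. Then some unicycle whose polygon contains $Q$ has cost at most $c(x)+c(J)-c(M_v)$.*

**Proof.** Choose an edge $f=uu'$ of $Q\cap N$. Let $H$ be the graph on $V$ with edge set $C\cup N\cup J$, and put
$$p=(x+J-f)/3.$$
This vector is nonnegative. Its degree is $2/3$ at $u,u',v$ and 1 elsewhere.

Let $W$ be odd. If $x(\delta(W))>0$, then $x(\gamma(W))\le|W|-1$, so $p(\gamma(W))\le(|W|-1)/2$. Otherwise $V(C)\subseteq W$ and $x(\gamma(W))=|W|$, and we must save one unit. If $f\in\gamma(W)$, the term $-f$ does so. If not, then $Q$ leaves $W$, necessarily by an edge of $J$. As $J$ also misses $v\in W$, we get $J(\gamma(W))\le(|W|-3)/2$, which again saves one unit.

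Corollary 1.2, applied in $H$, gives a $u$-matching $J_u$ and a $u'$-matching $J_{u'}$ of $H$ with
$$c(J_u)+c(J_{u'})+c(M_v)\le c(x)+c(J)-c_f.$$
The unicycle obtained from $J_u+J_{u'}+f$ therefore satisfies the cost bound. Its polygon lies in $H$ and contains $f$. The inner nodes of $Q$ have degree two in $H$, so the polygon contains all of $Q$. □

**Theorem 3.3.** (Proximity) *Let $G$ be hypomatchable, let $c$ be generic, and let $x$ be the cheapest long unicycle. Then either $x=\xi^f$ for some edge $f$, or the polygon of $x$ has a node $\rho$ such that*
$$\sum_{m\in M_\rho}(2-x_m)\le k^3.$$

**Proof.** Write $x=C+2N$ and assume that the first alternative fails. Number the nodes of $C$ cyclically as $v_0,v_1,\dots$, and put $f_i=v_iv_{i+1}$. Note that $|C|\ge k+2$.

Let $X_i$ be the $v_i$-matching formed by $N$ and the perfect matching of $C-v_i$. Write $M_i=M_{v_i}$, let $C_i$ be the polygon of $\xi^{f_i}$, and put
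$$D_i=X_i\triangle M_i,\qquad \varepsilon_i=c(X_i)-c(M_i)\ge0.$$
The set $D_i$ is a union of disjoint even cycles, and $\varepsilon_i>0$ unless $D_i=\emptyset$. Since $x=X_i+X_{i+1}+f_i$,
$$c(x)=c(\xi^{f_i})+\varepsilon_i+\varepsilon_{i+1}.\tag{3.2}$$
As $\xi^{f_i}\ne x$, it is cheaper than $x$. Hence $|C_i|\le k$, and in particular $k\ge3$. We also have $M_i\triangle M_{i+1}=C_i-f_i$ and $X_i\triangle X_{i+2}=\{f_i,f_{i+1}\}$. Therefore
$$|D_i\triangle D_{i+2}|\le2k.\tag{3.3}$$

*Claim 1. Every cycle $Z$ of $D_0$ contains one of $f_1,f_3,\dots,f_k$.*

Switching $M_0$ on $Z$ increases its cost, so $X_0\triangle Z$ is cheaper than $X_0$. If the claim fails, the odd polygon of $(X_0\triangle Z)+X_1+f_0$ contains $f_0,f_1,\dots,f_k$. This gives a long unicycle cheaper than $x$, a contradiction.

*Claim 2. If $D_0,\dots,D_k$ are all nonempty, then every cycle $Z$ of $D_0$ has at most $(k-1)^2/2$ edges.*

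Let $j\ge0$ be least such that $Z$ shares a node with $C_j$. By Claim 1, $j\le k-1$. None of $v_0,\dots,v_j$ lies on $Z$, because $M_0$ misses $v_0$ and $v_h$ lies on $C_{h-1}$. Since $Z$ avoids $C_0,\dots,C_{j-1}$, we have $M_j\cap Z=M_0\cap Z$. Thus $J=M_j\triangle Z$ is a $v_j$-matching.

Let $i$ be the even and $i'$ the odd member of $\{j,j+1\}$. Every edge of $X_0\triangle X_i=\{f_0,\dots,f_{i-1}\}$ has an end among $v_0,\dots,v_j$. Hence $X_i\cap Z=X_0\cap Z$, and $X_i\triangle Z$ is a $v_i$-matching. It follows that
$$c(J)-c(M_j)=c(X_i)-c(X_i\triangle Z)\le\varepsilon_i.$$
If an ear of $(\xi^{f_j},J)$ had $k$ or more edges, Lemma 3.2 and (3.2) would give a long unicycle of cost at most
$$c(\xi^{f_j})+\varepsilon_i=c(x)-\varepsilon_{i'}<c(x).$$
So each ear, having odd length, has at most $k-3$ inner nodes. There are at most $(k-1)/2$ ears.

At a node of $Z$ outside $C_j$, one edge of $Z$ is doubled in $\xi^{f_j}$ and the other belongs to $J$. Following $Z$ in both directions until it reaches $C_j$ shows that this node is an inner node of an ear. At most $k-1$ nodes of $Z$ lie on $C_j$. Hence
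$$|Z|\le(k-1)+(k-1)(k-3)/2=(k-1)^2/2,$$
which proves Claim 2.

If $D_0,\dots,D_k$ are all nonempty, the two claims give $|D_0|\le(k+1)(k-1)^2/4\le k^3/3$. If one of them is empty, (3.3) gives $\min(|D_0|,|D_1|)\le k^2\le k^3/3$. The numbering can start at any node, so
$$\min(|D_i|,|D_{i+1}|)\le k^3/3\quad\text{for every }i.$$
Since $C$ is odd, two consecutive sets must both satisfy this bound, say $D_0$ and $D_1$. Taking $\rho=v_0$, we obtain
$$\sum_{m\in M_0}(2-x_m)=|M_0\setminus X_0|+|M_0\setminus X_1|\le|D_0|+|C_0|+|D_1|\le k^3.\qquad\square$$

## 4. The primal-dual algorithm

In this section $G$ and $c$ are arbitrary. We assume an *oracle* which, given a hypomatchable induced subgraph of $G$, returns a cheapest long unicycle or reports that there is none.

For odd $W\subseteq V$, let $\varphi(W)$ be the least cost of a perfect $P_k$-matching of $G[W]$, with $\varphi(W)=\infty$ if none exists. The algorithm keeps a laminar family $\mathcal L$ of odd sets, containing all singletons, and numbers $y_W$ for $W\in\mathcal L$. Sums involving $y$ range over members of $\mathcal L$. Put $\bar y(W)=\sum_{W'\subseteq W}y_{W'}$. Three conditions are maintained.

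(i) $y_W\ge0$ if $|W|>1$, and $c_e\ge\sum_{W:\,e\in\delta(W)}y_W$ for each edge $e$. An edge for which equality holds is *tight*.

(ii) If $W\in\mathcal L$ and $|W|>1$, the maximal members of $\mathcal L$ properly contained in $W$ are joined in an odd cycle by tight edges.

(iii) $2\bar y(W)\le\varphi(W)$ for all $W\in\mathcal L$. A set for which equality holds is *closed*.

Expanding the cycles in (ii) recursively gives, for each $v\in U\in\mathcal L$, a $v$-matching $M_{U,v}$ of $G[U]$ consisting of tight edges. For a member $W\subsetneq U$, it has one edge in $\delta(W)$ if $v\notin W$ and none otherwise. Hence
$$c(M_{U,v})=\sum_{W\subseteq U-v}y_W.\tag{4.1}$$

**Lemma 4.1.** *Assume (i) and (iii), and let $S\subseteq V$. Every perfect $P_k$-matching $x$ of $G[S]$ satisfies $c(x)\ge2\sum_{W\subseteq S}y_W$.*

**Proof.** Let $W_1,\dots,W_r$ be the maximal members of $\mathcal L$ among those that lie in $S$ and satisfy $x(\delta(W))=0$. By (iii), the part of $x$ inside $W_i$ costs at least $2\bar y(W_i)$.

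Let $\mathcal L'$ consist of the members lying in $S$ but in no $W_i$. For $W\in\mathcal L'$ the number $x(\delta(W))$ is positive and even, and it equals 2 if $W$ is a singleton. A member not contained in $S$ that is crossed by an edge of $G[S]$ is not a singleton, so its $y$-value is nonnegative. By (i), the rest of $x$ therefore costs at least
$$\sum_{W\in\mathcal L'}y_W\,x(\delta(W))\ge2\sum_{W\in\mathcal L'}y_W.\qquad\square$$

The maximal members of $\mathcal L$ are called *supernodes*. The algorithm also keeps a matching $F$ of tight edges in the graph obtained by shrinking them. It grows an $F$-alternating tree, whose supernodes are *even* or *odd* according to their distance from the root.

**Step 0.** (Initialization) Let $\mathcal L$ consist of the singletons, choose integers $y_{\{v\}}$ small enough for (i), and put $F=\emptyset$.

**Step 1.** (New phase) If every supernode is matched or closed, go to Step 4. Otherwise start a tree at a supernode that is neither.

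**Step 2.** (Primal change) Perform the first case that applies. If none applies, go to Step 3.

*Case 1.* An even supernode is closed. Switch $F$ on the tree path from the root to it. Go to Step 1.

*Case 2.* A tight edge joins an even supernode to an unmatched supernode outside the tree. Augment $F$. Go to Step 1.

*Case 3.* A tight edge joins an even supernode to a matched supernode outside the tree. Add the latter and its mate to the tree. Repeat Step 2.

*Case 4.* A tight edge joins two even supernodes. Shrink the resulting odd cycle to an even supernode $U$ with $y_U=0$. Call the oracle on $G[U]$ and record the cost of its answer, or $\infty$, as $\varphi(U)$. Repeat Step 2.

*Case 5.* An odd supernode $W$ has $|W|>1$ and $y_W=0$. Delete $W$ from $\mathcal L$ and extend $F$ along its cycle so that all the new supernodes are matched. In the tree, replace $W$ by the even path of this cycle between its two tree edges. Repeat Step 2.

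**Step 3.** (Dual change) Add $\varepsilon$ to $y$ on the even supernodes and subtract it on the odd ones, with $\varepsilon$ as large as (i) and (iii) permit. If $\varepsilon$ is unbounded, report that there is no solution and stop. Otherwise go to Step 2.

**Step 4.** (Output) Double the edges of $F$. In a supernode $U$ that $F$ meets at the node $v$, use $2M_{U,v}$. In an unmatched supernode, use the unicycle returned by the oracle.

**Theorem 4.2.** *The algorithm finds a cheapest perfect $P_k$-matching or correctly reports that there is none. It uses $O(n^2)$ oracle calls and strongly polynomial additional time.*

**Proof.** Consider a set $U$ created in Case 4, and apply Lemma 4.1 to the family just before $U$ is added. The choice $S=U$ shows that (iii) holds for $U$. The choice $S=U-v$, together with (4.1), shows that $2M_{U,v}$ is optimal for $G[U-v]$. By Theorem 3.1 the recorded value is indeed $\varphi(U)$.

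A dual change affects only maximal members of $\mathcal L$, so edges inside supernodes stay tight. Thus (i)–(iii) are maintained.

The tree has one more even than odd supernode, so Step 3 increases $\sum_Wy_W$ by $\varepsilon$. If $\varepsilon$ is unbounded, Lemma 4.1 shows that there is no solution. The output of Step 4 costs $2\sum_Wy_W$, by (4.1), the tightness of $F$ and the closedness of the unmatched supernodes. It is optimal by Lemma 4.1.

Each phase decreases the number of supernodes that are neither matched nor closed, so there are at most $n$ phases. Within a phase the union of the even supernodes never shrinks, and Cases 3 and 4 enlarge it. Case 5 deletes only sets that were present when the phase began. After every bounded dual change, one of the five cases applies. Hence a phase has $O(n)$ steps.

Finally, each $\varepsilon$ is obtained from $O(n)$ current numbers by additions, subtractions and a halving. As there are $O(n^2)$ dual changes, all numbers have polynomial size. □

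## 5. Implementing the oracle

Let $H=(V_0,E_0)$ be a graph with an even number of nodes. For distinct nodes $u,w$, a *$u$–$w$ chain* is a vector $x=P+2N$, where $P$ is a $u$–$w$ path and $N$ is a perfect matching of $H-V(P)$. Its *length* is $|P|$. Deleting a polygon node from a unicycle leaves a chain.

We begin with an identity for the generating polynomial of chains. Work in characteristic two, with an indeterminate $t_e$ for **every** pair $e$ of nodes, and write $t^x=\prod_e t_e^{x_e}$. Let $A$ be the symmetric matrix with zero diagonal and $A_{ab}=t_{ab}$.

For an even set $L\subseteq V_0$, put $\Delta^L=\det A[L,L]$. For distinct $p,q\in L$, let $\Delta^L_{pq}$ be the $(p,q)$-cofactor of $A[L,L]$. In the expansions of these determinants, the terms containing a cycle of length at least three cancel in pairs: reverse the cycle through the least node lying on such a cycle. Hence
$$\Delta^L=\sum_N t^{2N},\qquad \Delta^L_{pq}=\sum_x t^x,\tag{5.1}$$
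where $N$ ranges over the perfect matchings, and $x$ over the $p$–$q$ chains, of the complete graph on $L$.

We omit the superscript when $L=V_0$, and write $\partial_e=\partial/\partial t_e$. In characteristic two, $\partial_e\Delta_{uw}$ is the sum of $t^{x-e}$ over the $u$–$w$ chains whose path contains $e$.

**Lemma 5.1.** *Let $V_0=I\cup L$ be a partition into even sets. Let $u,w,a\in I$ with $u\ne w$, and let $p\in L$. Then*
$$\Delta^L\,\partial_{ap}\Delta_{uw}=\sum_{b\in I-a}\ \sum_{q\in L-p}(\partial_{ab}\Delta_{uw})\,\Delta^L_{pq}\,t_{qb}.\tag{5.2}$$

**Proof.** The matrix $B=A[L,L]^{-1}$ is symmetric, with $B_{pq}=\Delta^L_{pq}/\Delta^L$ for $p\neq q$. Its diagonal is zero, because the principal minors of $A$ of odd order vanish. Thus the Schur complement
$$A'=A[I,I]+A[I,L]\,B\,A[L,I]$$
is also symmetric with zero diagonal. We have $\Delta_{uw}=\Delta^L\,\Phi(A')$, where $\Phi$ is the $(u,w)$-cofactor, viewed as a polynomial in the entries above the diagonal.

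For $b\in I-a$, the variable $t_{ab}$ occurs only in $A'_{ab}$, with coefficient one. The variable $t_{ap}$ occurs only in the entries $A'_{ab}$ with $b\in I-a$, and $\partial_{ap}A'_{ab}=\sum_qB_{pq}t_{qb}$. None of these variables occurs in $\Delta^L$. The chain rule now gives (5.2). □

Now assume that $H$ has generic costs and a perfect matching, and let $M$ be the cheapest one. The *trace* and *defect* of a chain $x$ are
$$T(x)=\{m\in M:x_m<2\},\qquad \|x\|=\sum_{m\in M}(2-x_m).$$
The trace covers every node of the path, and away from the nodes of the trace the chain coincides with $2M$. Also $1\le|T(x)|\le\|x\|$, so the length of $x$ is less than $2\|x\|$.

For $Y\subseteq M$, let $\mathcal X(u,w,s,\ell,Y)$ be the set of $u$–$w$ chains of $H$ with defect at most $s$, length at least $\ell$, and trace disjoint from $Y$.

For distinct nodes $a,b$ covered by $Y$, an *$(a,b,s,\ell,Y)$-link* is a vector $ap+z+qb$, where $p,q$ are any nodes with $ap,qb\in E_0$ and $z\in\mathcal X(p,q,s,\ell,Y)$. Its trace is $T(z)$.

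The next lemma says that, once part of the trace of an optimal chain is known, a cheapest link of smaller defect reveals a further edge of it.

**Lemma 5.2.** *Let $x$ be the cheapest member of $\mathcal X(u,w,s,\ell,Y)$. Let $K\subsetneq T(x)$ contain the edges of $M$ at $u$ and $w$. Then there are distinct $a,b\in V(K)$ and positive integers $s'\le s-|K|$ and $\ell'<2s'$ such that the cheapest $(a,b,s',\ell',Y\cup K)$-link exists and its trace meets $T(x)\setminus K$.*

**Proof.** Write $x=P+2N$, $I=V(K)$, $L=V_0-I$ and $M_L=M\setminus K$. Then $M_L$ is the cheapest perfect matching of $H[L]$. Abbreviate $\mathcal X(u,w,s,\ell,Y)$ to $\mathcal X$.

*Case 1. The path $P$ has a node in $L$.* Choose an edge $ap$ of $P$ with $a\in I$ and $p\in L$. We claim that the monomial with exponent $x-ap+2M_L$ has coefficient one on the left of (5.2).

Any contribution to it comes from a $u$–$w$ chain $\tilde x$ and a perfect matching $\tilde N$ on $L$ with
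$$\tilde x+2\tilde N=x+2M_L.$$
Both use only edges of $H$. By parity, $\tilde x$ has path $P$. Moreover $\tilde x_m\ge x_m$ for all $m\in M$, so $\tilde x\in\mathcal X$. If $\tilde N\ne M_L$, then $c(\tilde N)>c(M_L)$ and $\tilde x$ is cheaper than $x$, which is impossible. This proves the claim.

The monomial therefore arises in some product on the right of (5.2). Extend the chain on $L$ appearing in that product by $2K$. We obtain $b\in I-a$, $q\in L-p$ and an equation
$$x+2M=x^\circ+(ap+z+qb).\tag{5.3}$$
Here $z$ is a $p$–$q$ chain whose trace avoids $K$, and $x^\circ+ab$ is a $u$–$w$ chain of the complete graph whose path contains $ab$. The pair $ab$ need not be an edge of $H$. However, all terms on the right of (5.3) are nonnegative, so they use only edges of $H$.

Neither $ap$ nor $qb$ belongs to $M$. Hence (5.3) gives
$$2-x_m=(2-x^\circ_m)+(2-z_m)\qquad(m\in M).\tag{5.4}$$
It follows that $T(z)\subseteq T(x)\setminus K$ and $\|z\|\le\|x\|-|K|$. It also follows that $x^\circ_m=2$ for $m\in M\setminus T(x)$.

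Let $s'$ and $\ell'$ be the defect and the length of $z$. Then $ap+z+qb$ is an $(a,b,s',\ell',Y\cup K)$-link. Let $ap'+z'+q'b$ be the cheapest such link, and suppose that $T(z')\cap T(x)=\emptyset$. The two links are then different, so the second is strictly cheaper. Put
$$x'=x^\circ+(ap'+z'+q'b)-2M.$$
All edges of $T(z')$ are doubled in $x^\circ$. Thus $x'$ arises from the chain $x^\circ+ab$ as follows: delete these doubled edges, insert the part of $z'$ on their nodes, and replace $ab$ by the two edges $ap'$ and $q'b$. So $x'$ is a $u$–$w$ chain of $H$.

Let $h$ be the number of odd entries of $x^\circ$. By (5.3) the length of $x$ is at most $h+2+\ell'$, while that of $x'$ is at least $h+2+\ell'$. Furthermore
$$\|x'\|=\|x\|-\|z\|+\|z'\|\le s,$$
and $T(x')\subseteq T(x)\cup T(z')$ avoids $Y$. Hence $x'\in\mathcal X$. But $x'$ is cheaper than $x$, a contradiction.

*Case 2. All nodes of $P$ lie in $I$.* The set $N\triangle M$ contains no cycle, since switching $N$ on it would give a cheaper member of $\mathcal X$. An edge of $T(x)\setminus K$ therefore lies on a path of $N\triangle M$, and the ends of this path are on $P$.

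Let $Q$ be the maximal subpath inside $L$ containing that edge, and let $p,q$ be its ends. No edge of $M$ joins $I$ to $L$. So $Q$ begins and ends with edges of $M$, and it is continued by edges $ap,qb\in N$ with distinct $a,b\in I$.

The vector $z=Q+2(M\setminus Q)$ is a $p$–$q$ chain with trace $Q\cap M\subseteq T(x)\setminus K$. Put $s'=\|z\|=|Q\cap M|\le s-|K|$ and $\ell'=1$. Again let $ap'+z'+q'b$ be the cheapest $(a,b,s',\ell',Y\cup K)$-link, and suppose that $T(z')\cap T(x)=\emptyset$. It is then strictly cheaper than $ap+z+qb$.

Distributing the path edges alternately, write $z'=J+J'$, where $J$ is a perfect matching of $H-p'-q'$ and $J'$ is one of $H$. Then $c(J')\ge c(M)$. The matching $J$ agrees with $M$ away from the nodes of $T(z')$, and $T(z')\subseteq N$. Consequently
$$N'=N-(ap+z+qb-2M)+(ap'+J+q'b-M)$$
is a perfect matching of $H-V(P)$. Indeed, the first change restores $M$ on $Q$ and uncovers $a$ and $b$, and the second covers them again.

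Since $c(J-M)\le c(z'-2M)$, we have $c(N')<c(N)$. The chain $P+2N'$ has defect $\|x\|-2s'+2|M\setminus J|\le s$, because $M\setminus J\subseteq T(z')$. Its trace avoids $Y$. So it is a member of $\mathcal X$ cheaper than $x$, a contradiction.

In both cases $T(z')$ meets $T(x)$, and it avoids $K$ by definition. □

**Proposition 5.3.** *Let $H$ have generic costs and a perfect matching, and let $\sigma\ge2$. The cheapest members of all the nonempty sets $\mathcal X(u,w,s,\ell,\emptyset)$ with $s\le\sigma$ and $\ell\le2\sigma$ can be found deterministically with $\sigma^{O(\sigma)}|V_0|^{O(1)}$ operations.*

**Proof.** For $s=1,\dots,\sigma$ in turn, and for all $u,w,\ell$, we construct a list $\mathcal F(u,w,s,\ell)$ of $\sigma^{O(\sigma)}$ members of $\mathcal X(u,w,s,\ell,\emptyset)$ with the following property.

(5.5) *Whenever $|Y|\le\sigma-s$ and $\mathcal X(u,w,s,\ell,Y)$ is nonempty, its cheapest member is on the list.*

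Assume that the lists for smaller $s$ are available.

*Solving for one set $Y$ with $|Y|\le\sigma-s$.* We grow a search tree of sets $K\subseteq M$. Its root consists of the edges of $M$ at $u$ and $w$. At a set $K$ with $|K|<s$, consider all distinct $a,b\in V(K)$ and all positive $s'\le s-|K|$ and $\ell'<2s'$. For each choice find the cheapest $(a,b,s',\ell',Y\cup K)$-link, if there is one. This can be done by scanning the lists $\mathcal F(p,q,s',\ell')$ for all $p,q$, since $s'<s$ and
$$|Y\cup K|\le\sigma-s+|K|\le\sigma-s'.$$
For each edge $m$ in the trace of this link, create the child $K\cup\{m\}$.

The tree has depth at most $\sigma$, and each set has $O(\sigma^5)$ children. If $\mathcal X(u,w,s,\ell,Y)$ has a cheapest member $x$, repeated application of Lemma 5.2 shows that $T(x)$ occurs in the tree.

A chain with trace $K$ is determined by its restriction to $V(K)$, which has at most $2\sigma$ nodes. For every $K$ in the tree we enumerate these $\sigma^{O(\sigma)}$ possibilities. The cheapest one found that belongs to $\mathcal X(u,w,s,\ell,Y)$ is the required chain; if none is found, the set is empty.

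*Constructing the list.* Start with $Y=\emptyset$. Solve for $Y$, and if a chain $x$ is found, put it on the list. If in addition $|Y|<\sigma-s$, recurse on $Y\cup\{m\}$ for every $m\in T(x)$. This examines $\sigma^{O(\sigma)}$ sets.

To verify (5.5) for a set $Y_0$, follow a branch on which $Y\subseteq Y_0$. If the optimum for $Y$ has trace disjoint from $Y_0$, it is also the optimum for $Y_0$. Otherwise the branch continues with an edge of $Y_0\setminus Y$. This can happen at most $|Y_0|$ times.

There are $O(\sigma^2|V_0|^2)$ lists, and the stated bound follows. □

**Proof of Theorem 2.4.** By Theorem 4.2 it suffices to implement the oracle. If $k\ge n$ there is no long unicycle, so assume $k<n$. The long unicycles whose polygon contains a node $\rho$ are exactly the vectors $\rho u+x+w\rho$, where $u,w$ are distinct neighbours of $\rho$ and $x$ is a $u$–$w$ chain of $G-\rho$ of length at least $k$.

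(a) Make the costs generic, and compute all the matchings $M_v$ and all the unicycles $\xi^f$. If $k=1$, the cheapest $\xi^f$ is the answer. Otherwise, for each node $\rho$, apply Proposition 5.3 to $H=G-\rho$ with $\sigma=k^3$; here $M=M_\rho$. For every two neighbours $u,w$ of $\rho$, extend the cheapest member of $\mathcal X(u,w,k^3,k,\emptyset)$, if there is one, to a long unicycle.

By Theorem 3.3, if a long unicycle exists then the cheapest one is among the unicycles computed. The number of operations is $2^{O(k^3\log k)}n^{O(1)}$.

(b) Keep the original costs. For given $\rho,u,w$, form $\Delta_{uw}$ for $G-\rho$. Substitute $0$ for $t_e$ if $e$ is not an edge, and $t_e\tau^{c_e+\beta}$ otherwise. The entries of every chain sum to $n-2$. By (5.1), the coefficient of $\tau^{j+(n-2)\beta}$ is therefore $\sum t^x$, taken over the $u$–$w$ chains of cost $j$. It can be evaluated in time $(n\beta)^{O(1)}$ by interpolation.

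The number of odd exponents of $t^x$ is the length of $x$. So Theorem 1.3, applied for all $\rho,u,w$ and all $|j|\le n\beta$, determines the least cost of a long unicycle. This computation is valid in any graph with an odd number of nodes.

To find the unicycle itself, examine the edges in turn and delete each one whose removal leaves the minimum unchanged. The remaining edges form the support of an optimal long unicycle.

Altogether the algorithm makes $(n\beta)^{O(1)}$ tests. A field of characteristic two whose size is a sufficiently large polynomial in $n\beta$ makes the total error probability at most $1/3$. Stopping when the time bound is reached covers the runs in which a test errs. □

## 6. Some remarks about the dependence on $k$

By Theorem 2.4(a), the weighted problem is solvable in strongly polynomial time for $k=O((\log n/\log\log n)^{1/3})$. By Theorem 2.4(b), it is solvable in randomized polynomial time for $k=O(\log n)$ when the costs are polynomially bounded integers.

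For a lower bound we use the following recent result. Call a function $s:\mathbf N\to\mathbf N_{\ge1}$ *admissible* if it is computable, nondecreasing and unbounded.

**Theorem 6.1.** (Ajaykrishnan E S, Lokshtanov, Saurabh, Xue [1, Theorem 1.3]) *Suppose that, for some admissible $s$, the existence of a directed path on $\ell$ nodes in a digraph can be decided deterministically in time $2^{\ell/s(\ell)}n^{O(1)}$. Then $\mathsf{FPT}=\mathsf W[1]$.*

**Corollary 6.2.** *Suppose that, for some admissible $s$, a cheapest perfect $P_k$-matching under costs in $\{0,1\}$ can be found deterministically in time $2^{k/s(k)}n^{O(1)}$. Then $\mathsf{FPT}=\mathsf W[1]$.*

**Proof.** Given a loopless digraph, replace each node $v$ by an edge $v^-v^+$ of cost 0, and each arc $(u,v)$ by an edge $u^+v^-$ of cost 1. Join a new node $\rho$ to all other nodes by edges of cost 1. Put $k=2\ell-1$.

A directed path on $\ell$ nodes gives a long unicycle of cost $\ell+1$. Conversely, the graph has an odd number of nodes and becomes bipartite when $\rho$ is deleted. So every perfect $P_k$-matching has an odd polygon through $\rho$, say with $2j+1$ edges, where $j\ge\ell$.

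The edges of cost 0 form a matching missing $\rho$, so this polygon costs at least $j+1$. If the total cost is at most $\ell+1$, then $j=\ell$ and the polygon contains $\ell$ edges of cost 0. These correspond to a directed path on $\ell$ nodes. Theorem 6.1 now applies with the function $\max(1,\lfloor s(\ell)/2\rfloor)$. □

**Remark 6.3.** A gap remains between Theorem 2.4(a) and Corollary 6.2. We do not know whether $2^{O(k)}n^{O(1)}$ operations suffice deterministically. The proof of Corollary 6.2 uses the costs, so it also leaves open a subexponential dependence on $k$ for recognizing $P_k$-critical graphs.
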